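# Bayesian Predictive Consistency without Cesàro Averaging in Nonvanishing I.I.D. and Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback-Leibler property of a prior is known to make predictive densities consistent in the Cesàro sense. We show that the averaging can be removed, with convergence in mean $L_1$-distance, if densities drawn from the posterior stay away from zero in probability. No entropy, testing or summability condition is used. For i.i.d. data nothing else is needed. For ergodic Markov processes we also assume that the true transition density is positive and that the model is pointwise bounded above. Under uniform upper and lower bounds, the Kullback-Leibler risk of a single prediction is at most a constant times the square root of the Cesàro risk, plus $O(n^{-1/2})$. Examples show that the square root is sharp, that the nonvanishing condition cannot be omitted, and that almost sure convergence can fail.

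*AMS (2000) subject classification.* Primary 62G07, 62G20; secondary 62M05.

*Keywords and phrases.* Bayes estimator, Kullback-Leibler property, Markov process, predictive density, transition density.

## 1 Introduction

Consider observations $X_0,X_1,\ldots$ from a Markov process on a measurable space $S$, with an unknown transition density $f(y|x)$ relative to a $\sigma$-finite measure $\nu$. A prior $\Pi$ is placed on a class $\mathcal F$ of transition densities, and $(f,x,y)\mapsto f(y|x)$ is assumed measurable. The law of $X_0$ is arbitrary but does not depend on $f$. The true transition density $f_0$ is ergodic, meaning positive Harris recurrent, and has stationary density $\pi_0$. The posterior and the predictive density of $X_{n+1}$ are

$$d\Pi_n(f)\propto\prod_{i=1}^n f(X_i|X_{i-1})\,d\Pi(f),\qquad f_n(y|X_n)=\int f(y|X_n)\,d\Pi_n(f).$$

In the i.i.d. case $f(y|x)=f(y)$, the variable $X_0$ is ignored, and $f_n$ is the usual Bayes density estimator. Put

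$$K(f_0,f)=\iint \pi_0(x)f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,d\nu(y)\,d\nu(x).$$

The *Kullback-Leibler property* is the condition that $\Pi(K(f_0,f)<\epsilon)>0$ for every $\epsilon>0$.

Under this property alone, Corollary 2.1 of Ghosal and Tang (2006) gives

$$N^{-1}\sum_{n=0}^{N-1}\|f_n(\cdot|X_n)-f_0(\cdot|X_n)\|_1\to0\quad\text{a.s.}\tag{1.1}$$

For i.i.d. data, results of this kind are due to Barron (1987, 1999) and Walker (2003, 2004); see also Ghosal and van der Vaart (2017, Section 6.8). They leave open whether the predictive density itself converges.

The usual way to obtain that conclusion is to prove consistency of the whole posterior in a strong metric. This can fail under the Kullback-Leibler property (Barron et al., 1999), so one adds sieve or summability conditions (Ghosal et al., 1999; Walker, 2004). Conditions for Markov models are given by Tang and Ghosal (2007), Ghosal and van der Vaart (2007), Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019). One may instead change the procedure, by averaging over sample sizes (Yang and Barron, 1999) or by tempering the likelihood (Walker and Hjort, 2001). Closest in spirit to our work is the analysis of Gibbs estimators by Catoni (2004), which uses exchangeability and bounded likelihood ratios, but for a tempered likelihood.

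In this article we remove the averaging from (1.1) for the unmodified Bayes procedure, with convergence in mean. Besides the Kullback-Leibler property, we require that posterior draws stay away from zero in probability. This suffices for i.i.d. data (Theorem 2.1). For Markov processes we add positivity of $f_0$ and a pointwise upper bound on the model (Theorem 2.2). The members of $\mathcal F$ need not be continuous or ergodic, and the posterior may be inconsistent. Under uniform two-sided bounds, a prior mass condition that gives Cesàro risk $O(\epsilon_n^2)$ gives individual risk $O(\epsilon_n)$ (Theorem 2.3). Theorem 2.4 shows that this rate is sharp, that almost sure convergence can fail, and that the nonvanishing condition cannot be omitted.

Our starting points are two topics in Ghosal and Tang (2006): the sample-dependent sets of their Theorem 2.2, and the chi-squared distance, which falls outside their method (see their Remark 2.1). The leave-one-out identity (Gelfand and Dey, 1994) expresses the chi-squared risk through the posterior mean of a sample average. That average can be controlled by the change of measure underlying the theorem of Schwartz (1965); compare Kleijn (2021).

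Markov data are not exchangeable, so a further argument is needed. We show that the integrated likelihood ratio is almost unchanged by resampling a random interior observation, and also by switching two blocks of the path. Together these moves resample the last observation. Block switches go back to Diaconis and Freedman (1980), and our symmetrization follows the idea of exchangeable pairs (Stein, 1986).

## 2 Main Results

Write $X=(X_0,\ldots,X_n)$ and

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad Z_n=Z_n(X)=\int R_n(f)\,d\Pi(f).$$

Then $h_n=Z_n/Z_{n-1}$ equals $f_{n-1}(X_n|X_{n-1})/f_0(X_n|X_{n-1})$, and

$$\mathrm E\|f_{n-1}(\cdot|X_{n-1})-f_0(\cdot|X_{n-1})\|_1=2\mathrm E(1-h_n)_+ .\tag{2.1}$$

The Kullback-Leibler risk of $f_{n-1}$ is $r_{n-1}=-\mathrm E\log h_n$. The cumulative risk is $D_n=r_0+\cdots+r_{n-1}=-\mathrm E\log Z_n$, and $D_n/n$ is the Cesàro risk. The Kullback-Leibler property will be used only through its consequence

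$$\liminf_{n\to\infty} n^{-1}\log Z_n\ge0\quad\text{a.s.};\tag{2.2}$$

see (2.7) of Ghosal and Tang (2006).

The symbols $\Pr$ and $\mathrm E$ refer to the experiment in which the data follow $f_0$, and $f$ is then drawn from $\Pi_n$. The symbols $P_f$ and $\mathrm E_f$ refer to data generated by a fixed $f$. A sequence of nonnegative random variables $\xi_n$ is called *nonvanishing* if

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr(\xi_n<\delta)=0.$$

LEMMA 2.1. *Let $T_n=T_n(f,X)$ satisfy $|T_n|\le C_0$ and $\mathrm E_f e^{\lambda T_n}\le Ae^{c\lambda^2/n}$ for all $f\in\mathcal F$ and $\lambda>0$, where $A\ge1$ and $c>0$. Then*

$$\mathrm ET_n\le2\{c(D_n+\log A)/n\}^{1/2}.$$

*Under the Kullback-Leibler property, $\limsup_n \mathrm ET_n\le0$, uniformly over all $T_n$ with the same constants.*

PROOF. By Bayes' formula,

$$\mathrm E[Z_ne^{\lambda T_n}]\le\int\mathrm E_fe^{\lambda T_n}\,d\Pi(f)\le Ae^{c\lambda^2/n}.$$

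Jensen's inequality gives $\lambda\mathrm ET_n\le D_n+\log A+c\lambda^2/n$, and optimizing over $\lambda$ proves the first claim. Taking $\lambda=n\epsilon/(2c)$ and using Markov's inequality gives

$$\Pr(T_n>\epsilon)\le\Pr\big(Z_n\le e^{-n\epsilon^2/(8c)}\big)+Ae^{-n\epsilon^2/(8c)}.$$

The second claim follows from (2.2). □

We begin with i.i.d. data, where the argument is short.

THEOREM 2.1. *Let the observations be i.i.d., and put*

$$v=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \mathrm E\int f_0\,1\{f<\delta f_0\}\,d\nu .$$

*(i) Under the Kullback-Leibler property, $\limsup_n\mathrm E\|f_n-f_0\|_1\le5\sqrt v$. In particular, $f_n$ is $L_1$-consistent in mean if $v=0$.*

*(ii) If $f\ge f_0/B$ for all $f\in\mathcal F$, then for every prior and every $n\ge1$,*

$$r_{n-1}\le\mathrm E\int\frac{f_0^2}{f_{n-1}}\,d\nu-1\le B\sqrt{\frac{D_n}{2n}}.$$

REMARK 2.1. We have $v=0$ whenever the posterior is $L_1$-consistent in probability, since $(1-\delta)\int f_01\{f<\delta f_0\}\,d\nu\le\|f-f_0\|_1$. Thus the condition is implied by every sufficient condition for strong posterior consistency. It also holds if the densities in $\mathcal F$ have a common positive pointwise lower bound. Finally, it holds if $K(f_0,f)$ is merely bounded in probability, because $\int f_01\{f<\delta f_0\}\,d\nu\le\{K(f_0,f)+1\}/\log(1/\delta)$.

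PROOF OF THEOREM 2.1. For $B\ge1$ let $g_f=\min(f_0/f,B)$ and $T_n=n^{-1}\sum_{i=1}^ng_f(X_i)-1$. Since $\mathrm E_fg_f(X_1)\le1$, Hoeffding's lemma shows that Lemma 2.1 applies with $A=1$ and $c=B^2/8$. The posterior is symmetric in the observations, so

$$1+\mathrm ET_n=\mathrm Eg_f(X_n)=\mathrm E\frac{a_n}{h_n},\qquad a_n=\int\min\Big\{1,\frac{Bf(X_n)}{f_0(X_n)}\Big\}\,d\Pi_{n-1}(f).$$

In case (ii) we have $a_n=1$. Hence $r_{n-1}\le\mathrm E(1/h_n)-1=\mathrm ET_n$, and Lemma 2.1 gives the result.

In general $\mathrm Eh_n\le1$ and $a_n\le\sqrt{a_n}\le1$. By the Cauchy-Schwarz inequality,

$$\big(\mathrm E|\sqrt{a_n}-h_n|\big)^2\le\mathrm E\frac{(\sqrt{a_n}-h_n)^2}{h_n}\le\mathrm ET_n+2\mathrm E(1-a_n).$$

Also $\lim_{B\to\infty}\limsup_n\mathrm E(1-a_n)\le v$. Lemma 2.1 therefore gives $\limsup_n\mathrm E(1-h_n)_+\le v+\sqrt{2v}$, and (i) follows from (2.1). □

We turn to Markov processes. From now on, $Y$ and $Y'$ are independent variables with density $\pi_0$, independent of the data and of $f$.

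THEOREM 2.2. *Let $f_0(y|x)>0$ for all $x,y$, and let the Kullback-Leibler property hold. Assume that*

*(A) there is a finite measurable function $M$ such that $f(y|x)\le M(x,y)$ for all $f\in\mathcal F$ and all $x,y$;*

*(B) the variables $f(Y'|Y)$ and $f(Y|X_n)$, with $f$ drawn from $\Pi_n$, are nonvanishing.*

*Then*

$$\mathrm E\|f_n(\cdot|X_n)-f_0(\cdot|X_n)\|_1\to0.\tag{2.3}$$

REMARK 2.2. No integrability of $M$ is required. Condition (B) holds for every prior if the model has a positive measurable pointwise lower bound. Corollary 2.1 below gives a more flexible criterion for (A) and (B). We do not know whether (A) can be dropped, as it can for i.i.d. data.

We make two reductions for the proof. Replace $d\nu$ by $\pi_0\,d\nu$ and every $f(y|x)$ by $f(y|x)/\pi_0(y)$, using a positive finite version of $\pi_0$. Then $\nu$ is the stationary probability measure, and

$$\int f_0(y|x)\,d\nu(x)=1\quad\text{for }\nu\text{-a.e. }y.\tag{2.4}$$

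Next, enlarge $M$ so that $M\ge\max(f_0,1/f_0)$. Neither step affects the hypotheses or the conclusion.

The true chain is aperiodic. From every starting point it converges in total variation and obeys the strong law (Meyn and Tweedie, 1993, Chapters 13 and 17). Hence blocks of fixed length, whose positions and separations tend to infinity, converge jointly in total variation to independent stationary blocks. Any fixed finite function of such blocks and of $Y$ is therefore bounded in probability. Similarly,

$$m(B)=\sup_{l\ge1}\Pr\{M(X_{l-1},X_l)>B\}\to0\quad\text{as }B\to\infty.$$

The next lemma says that a posterior draw reproduces sample averages, even when the averaged function depends on the draw and on one of the observations.

LEMMA 2.2. *Assume (A). Let $\varphi_f(z,x,y)$ be jointly measurable with values in $[0,b]$. Put $\bar\varphi_f(z,x)=\int\varphi_f(z,x,y)f(y|x)\,d\nu(y)$ and*

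$$\Xi_n(z)=\frac1n\max_{1\le s\le t\le n}\Big|\sum_{j=s}^t\{\varphi_f(z,X_{j-1},X_j)-\bar\varphi_f(z,X_{j-1})\}\Big|.$$

*Under the Kullback-Leibler property, $\sup_z\mathrm E\,\Xi_n(z)\to0$ and $\max_{0\le l\le n}\mathrm E\,\Xi_n(X_l)\to0$. If $M$ is constant, then for every prior both quantities are at most $C(b,M)\{(1+D_n)/n\}^{1/2}$.*

PROOF. For fixed $z$, the summands are martingale differences under $P_f$. The maximal form of Azuma's inequality gives $P_f(\Xi_n(z)>u)\le2e^{-nu^2/(8b^2)}$, and hence

$$\mathrm E_fe^{\lambda\Xi_n(z)}\le3e^{4b^2\lambda^2/n}.\tag{2.5}$$

So Lemma 2.1 applies to $\Xi_n(z)$.

Next, $\Xi_n(X_l)\le\Xi'(X_l)+\Xi''(X_l)+b/n$, where $\Xi'$ uses only indices $j<l$ and $\Xi''$ uses only indices $j>l$. Conditioning on $X_0,\ldots,X_l$ shows that $\Xi''(X_l)$ satisfies (2.5). For $l\ge1$, the function $\Xi'(\cdot)$ depends only on $f$ and $X_0,\ldots,X_{l-1}$. With $G=\{M(X_{l-1},X_l)\le B\}$, condition (A) gives

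$$\mathrm E_f\exp\{\lambda\Xi'(X_l)1_G\}\le1+B\int\mathrm E_fe^{\lambda\Xi'(z)}\,d\nu(z)\le(1+3B)e^{4b^2\lambda^2/n}.$$

Apply Lemma 2.1 to $\Xi''(X_l)$ and to $\Xi'(X_l)1_G$. The contribution of $G^c$ is at most $b\,m(B)$. This tends to zero as $B\to\infty$, and is zero if $M\equiv B$. □

Let $L,L'$ be uniform on $\{1,\ldots,n\}$, independent of each other and of everything else.

LEMMA 2.3. *Under (A) and the Kullback-Leibler property, $f(X_L|X_{L-1})$ is nonvanishing. If (B) also holds, so are $f(X_L|Y)$, $f(Y|X_L)$, $f(X_L|X_{L'})$ and $f(X_L|X_n)$.*

PROOF. For the first claim use Lemma 2.2 with $\varphi_f=1\{f(y|x)<\delta\}$, for which $\bar\varphi_f\le\delta$.

For the others, let $A_f$ be either $\{(z,y):f(y|z)<\delta\}$ or $\{(z,y):f(z|y)<\delta\}$. Take $\varphi_f=1_{A_f}(z,y)1\{M(x,y)\le B\}$. If $\zeta$ is any of $Y$, $X_{L'}$ and $X_n$, Lemma 2.2 yields

$$\Pr\{(\zeta,X_L)\in A_f\}\le B\Pr\{(\zeta,Y')\in A_f\}+m(B)+o(1).$$

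Let $n\to\infty$, then $\delta\to0$, then $B\to\infty$. We see that replacing $Y'$ by $X_L$ preserves the nonvanishing property. Apply this in turn to $f(Y'|Y)$, $f(Y|Y')$, $f(Y'|X_{L'})$ and $f(Y'|X_n)$. □

The last lemma takes the place of exchangeability. Let $\omega$ consist of $X$ and some auxiliary variables independent of $(X,f)$, and let $\tau$ be a measurable involution of the space of values of $\omega$.

LEMMA 2.4. *Let $W(\omega)\ge0$ be bounded, with $W\,d\Pr$ invariant under $\tau$. Let $\chi_f(\omega)$ be a $\tau$-invariant indicator, and suppose that $R_n(f)\circ\tau=\rho_fR_n(f)$ whenever $\chi_f=1$, with $\chi_f\rho_f$ bounded. Assume $Z_n>0$ a.s., and put*

$$\rho=\frac{Z_n\circ\tau}{Z_n},\qquad p=\int\chi_f\,d\Pi_n(f),\qquad p'=p\circ\tau,$$

$$\alpha=\mathrm E[W(\chi_f\rho_f-1)],\qquad\beta=\mathrm E[W(1-\chi_f)].$$

*Then*

$$\mathrm E\Big[W\big(\sqrt{p'\rho}-\sqrt{p/\rho}\big)^2\Big]\le2\alpha+4\beta.\tag{2.6}$$

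*Consequently $\alpha\ge-2\beta$, and $\mathrm E[W1\{|\rho-1|>\epsilon\}]\le C_\epsilon(\alpha+3\beta)$, where $C_\epsilon$ depends only on $\epsilon>0$.*

PROOF. Bayes' formula gives $p'\rho=\int\chi_f\rho_f\,d\Pi_n(f)$. By invariance,

$$\mathrm E[Wp/\rho]=\mathrm E[Wp'\rho]=\mathrm EW+\alpha,\qquad \mathrm E[W(1-p')]=\mathrm E[W(1-p)]=\beta.$$

Expanding the square and using $\sqrt{pp'}\ge p+p'-1$ proves (2.6). For the last claim, note that $(\sqrt{p'\rho}-\sqrt{p/\rho})^2+(1-p)+(1-p')$ is bounded away from zero on $\{|\rho-1|>\epsilon\}$. □

PROOF OF THEOREM 2.2. Fix $B\ge1$. Call a pair $(x,y)$ *good* for $f$ if $M(x,y)\le B$ and $f(y|x)\ge1/B$. At a good pair, both $f$ and $f_0$ lie in $[1/B,B]$.

*Step 1: resampling an interior observation.* Let $N$ be an independent uniform index in $\{1,\ldots,n-1\}$. Take $\omega=(X,N,Y)$, and let the involution exchange $X_N$ and $Y$. Put $q_f(u)=f(u|X_{N-1})f(X_{N+1}|u)$, write $q_0=q_{f_0}$, and set

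$$W=\min\Big\{1,\frac{q_0(Y)}{q_0(X_N)}\Big\},\qquad\rho_f=\frac{q_f(Y)/q_0(Y)}{q_f(X_N)/q_0(X_N)}.$$

The measure $W\,d\Pr$ is invariant, because its density involves $X_N$ and $Y$ only through $\min\{q_0(X_N),q_0(Y)\}$. Let $\chi_f$ indicate that the four pairs appearing in $q_f(X_N)$ and $q_f(Y)$ are good.

Let $\Delta_k$ be the integral of $W\chi_f(\rho_f-1)$ over $Y$ when $N=k$. It is a function of $f$ and $(X_{k-1},X_k,X_{k+1})$, bounded by $B^8$. Its conditional mean under $P_f$, given $X_0,\ldots,X_{k-1}$, is

$$\iiint\chi_f\min\{q_0(u),q_0(y)\}\Big\{\frac{q_f(y)}{q_0(y)}-\frac{q_f(u)}{q_0(u)}\Big\}\,d\nu(u)\,d\nu(y)\,d\nu(x_{k+1}).$$

This is zero by antisymmetry in $u$ and $y$. The even and the odd terms therefore form two sequences of bounded martingale differences. By the Azuma and Cauchy-Schwarz inequalities, Lemma 2.1 applies to $T_n=(n-1)^{-1}\sum_k\Delta_k$. Since $\alpha\le\mathrm ET_n$, we get $\limsup_n\alpha\le0$.

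Lemma 2.3 gives $\lim_{B\to\infty}\limsup_n\beta=0$. Here $W$ is nonvanishing and does not depend on $B$. Lemma 2.4 thus shows that

$$\frac{Z_n(X_0,\ldots,X_{N-1},Y,X_{N+1},\ldots,X_n)}{Z_n(X)}\to1\quad\text{in probability}.\tag{2.7}$$

*Step 2: switching two blocks.* Let $(I,J)$ be independent of the other variables and uniform on $\{(i,j):1\le i<j\le n\}$. Put

$$\tau X=(X_0,\ldots,X_{I-1},\ X_J,\ldots,X_n,\ X_I,\ldots,X_{J-1}).$$

The map $(X,I,J)\mapsto(\tau X,I,n+I+1-J)$ is an involution. It removes the transitions $(X_{I-1},X_I)$ and $(X_{J-1},X_J)$, and creates $(X_{I-1},X_J)$ and $(X_n,X_I)$. Let $G_B$ be the event that $M\le B$ at these four pairs, and let $\chi_f$ indicate that all four are good. Let $\rho_f$ be the product of $f/f_0$ over the two created transitions, divided by the product over the two removed ones. Set

$$W=f_0(X_J|X_{I-1})\,f_0(X_I|X_n)\,1_{G_B}.$$

Up to a constant, the density of $W\,d\Pr$ is $1_{G_B}$ times the product of $f_0$ over the original and the created transitions. It is therefore invariant.

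The vector $(X_{I-1},X_I,X_{J-1},X_J,X_n)$ converges in total variation to $(\xi_1,\ldots,\xi_5)$, where $(\xi_1,\xi_2)$, $(\xi_3,\xi_4)$ and $\xi_5$ are independent and stationary. By (2.4), $W_\infty=f_0(\xi_4|\xi_1)f_0(\xi_2|\xi_5)$ has mean one. Since $W\le B^2$, it follows that $\lim_{B}\lim_n\mathrm EW=1$. Also, for every $t>0$,

$$\limsup_n\beta\le t\limsup_n\Pr(\chi_f=0)+\mathrm E[W_\infty1\{W_\infty>t\}].$$

The event $I=1$ has probability $2/n$. Outside it, the laws of $I$, $J$ and $(I-1,J)$ are bounded by constant multiples of the uniform laws in Lemma 2.3. That lemma gives $\lim_B\limsup_n\Pr(\chi_f=0)=0$. Thus

$$\lim_{B\to\infty}\lim_n\mathrm EW=1,\qquad\lim_{B\to\infty}\limsup_n\beta=0.\tag{2.8}$$

To bound $\alpha$, define

$$\varphi_f(z,x,y)=\frac{f(y|z)f_0(y|x)}{f(y|x)}\,1\{(x,y)\text{ and }(z,y)\text{ are good}\}\le B^3,$$

and write $U_j(z)=\varphi_f(z,X_{j-1},X_j)$. The weight $W$ was chosen so that

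$$W\chi_f\rho_f=U_I(X_n)\,U_J(X_{I-1}).$$

Put

$$F_f(z)=\int 1\{M(z,y)\le B\}f(y|z)\,d\nu(y),\qquad \eta_n=\frac1n\max_{1\le s\le t\le n}\Big\|\sum_{j=s}^t\{f_0(\cdot|X_{j-1})-1\}\Big\|_1 .$$

By (2.4), the strong law, Fubini's theorem and Scheffé's lemma, $n^{-1}\sum_{j\le n}f_0(\cdot|X_{j-1})\to1$ in $L_1(\nu)$ a.s. Hence $\eta_n\to0$ a.s., and also in mean since $\eta_n\le2$. We have

$$\bar\varphi_f(z,x)\le\int1\{M(z,y)\le B\}f(y|z)f_0(y|x)\,d\nu(y),$$

and so, for all $z$ and $s\le t$,

$$\sum_{j=s}^tU_j(z)\le(t-s+1)F_f(z)+n\{B\eta_n+\Xi_n(z)\}.\tag{2.9}$$

Apply (2.9) first to the sum over $j>i$, using $F_f\le1$:

$$\sum_{i<j}U_i(X_n)U_j(X_{i-1})\le\sum_{i=1}^{n-1}(n-i)U_i(X_n)+B^3n\sum_{i=1}^{n-1}\{B\eta_n+\Xi_n(X_{i-1})\}.$$

The first sum on the right equals $\sum_{t=1}^{n-1}\sum_{i\le t}U_i(X_n)$, so (2.9) applies again. Dividing by $n(n-1)/2$ and taking expectations gives

$$\alpha\le\mathrm EF_f(X_n)-\mathrm EW+2(1+B^3)\Big\{B\,\mathrm E\eta_n+\max_l\mathrm E\,\Xi_n(X_l)\Big\}.\tag{2.10}$$

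The last term tends to zero by Lemma 2.2. From (2.8) and Lemma 2.4,

$$\lim_{B\to\infty}\limsup_n\mathrm E[W1\{|\rho-1|>\epsilon\}]=0 .$$

As $W$ increases with $B$, the inner limit is zero for every $B$. Moreover, $W\ge B^{-2}$ on $G_B$, and $\lim_B\lim_n\Pr(G_B)=1$. Therefore

$$Z_n(\tau X)/Z_n(X)\to1\quad\text{in probability}.\tag{2.11}$$

Inequality (2.10) has a second consequence. Together with $\alpha\ge-2\beta$ and (2.8), it gives $\lim_B\liminf_n\mathrm EF_f(X_n)=1$. Now

$$\mathrm EF_f(X_n)=\mathrm E[h_{n+1}1\{M(X_n,X_{n+1})\le B\}],$$

while $\mathrm Eh_{n+1}=1$ and $h_{n+1}\le M(X_n,X_{n+1})^2$. Hence the sequence $(h_n)$ is uniformly integrable.

*Step 3: resampling the last observation.* Let $X^Y=(X_0,\ldots,X_{n-1},Y)$. The path $\tau X^Y$ is obtained from $\tau X$ by putting $Y$ in the interior position $N'=n+I-J$. Write

$$\frac{Z_n(X^Y)}{Z_n(X)}=\frac{Z_n(\tau X)}{Z_n(X)}\cdot\frac{Z_n(\tau X^Y)}{Z_n(\tau X)}\cdot\frac{Z_n(X^Y)}{Z_n(\tau X^Y)}.\tag{2.12}$$

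The first factor tends to one in probability by (2.11).

For the second factor, note that $\Pr(N'=k)\le2/n$. Restricted to $G_B$, the law of $(\tau X,N',Y)$ is thus at most $2B^4$ times the law of $(X,N,Y)$. So this factor tends to one by (2.7), on letting $B\to\infty$ after $n$.

For the third factor, the law of $X^Y$ restricted to $\{M(X_{n-1},Y)\le B\}$ is at most $B$ times the law of $X$. It tends to one in the same way, by (2.11).

Finally, let $X_n'$ be a conditionally independent copy of $X_n$ given $X_0,\ldots,X_{n-1}$, and let $h_n'$ be the corresponding copy of $h_n$. Comparing both with $Z_n(X^Y)/Z_{n-1}$ shows that $h_n/h_n'\to1$ in probability. Since $h_n'$ has conditional mean one, uniform integrability gives

$$\mathrm E|h_n-1|\le\mathrm E|h_n-h_n'|\to0 .$$

By (2.1), this proves (2.3). □

The following criterion is stated in terms of the model, and requires no regularity of $f(y|x)$ in $x$.

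COROLLARY 2.1. *Let $f_0>0$. Suppose that for some finite measurable function $H$,*

$$f(y|x)\le H(x,y,y')\,f(y'|x)\quad\text{for all }f\in\mathcal F\text{ and all }x,y,y'.\tag{2.13}$$

*Then (2.3) holds for every prior on $\mathcal F$ with the Kullback-Leibler property.*

PROOF. Condition (2.13) is preserved by the change of $\nu$ made above, and we may take $H\ge1$. Dividing by $H$ and integrating over $y'$ gives (A), with $1/M(x,y)=\int H(x,y,y')^{-1}d\nu(y')$.

Since $f(Y|X_{L-1})\ge f(X_L|X_{L-1})/H(X_{L-1},X_L,Y)$, the first part of Lemma 2.3 shows that $f(Y|X_{L-1})$ is nonvanishing. Shifting the uniform index, so is $f(Y'|X_L)$. Lemma 2.2 with $\varphi_f=1\{f(z|y)<\delta\}$ and $z=Y'$ gives

$$\mathrm E\big[f(Y|X_{L-1})1\{f(Y'|Y)<\delta\}\big]=\Pr\{f(Y'|X_L)<\delta\}+o(1).$$

Hence, for every $t>0$,

$$\Pr\{f(Y'|Y)<\delta\}\le\Pr\{f(Y|X_{L-1})<t\}+t^{-1}\Pr\{f(Y'|X_L)<\delta\}+o(1).$$

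It follows that $f(Y'|Y)$ is nonvanishing.

Let $X_n'$ have density $f_0(\cdot|X_{n-1})$ given $(X,f,Y)$. Then

$$\Pr\{f(Y|X_n')<\delta\}\le B\Pr\{f(Y'|Y)<\delta\}+m(B),$$

so $f(Y|X_n')$ is nonvanishing. Let $\Pi_n'$ be the posterior computed with $X_n'$ in place of $X_n$. By (2.13),

$$d\Pi_n'/d\Pi_n\le H(X_{n-1},X_n',X_n)\,H(X_{n-1},X_n,X_n'),$$

and the right side is bounded in probability. So $f(Y|X_n')$ remains nonvanishing when $f$ is drawn from $\Pi_n'$. It then has the same law as $f(Y|X_n)$ with $f$ drawn from $\Pi_n$. This proves (B). □

COROLLARY 2.2. *Under the conditions of Theorem 2.2, for every fixed $k$, the $L_1$-distance between the predictive and the true conditional densities of $(X_{n+1},\ldots,X_{n+k})$ tends to zero in mean.*

*Suppose further that every $f\in\mathcal F$ has a stationary density $\pi_f$, and that the $k$-step densities satisfy $\sup_f\|f^{(k)}(\cdot|x)-\pi_f\|_1\le b_k(x)$ for measurable functions $b_k\le2$ tending to zero pointwise. Then the posterior mean of $\pi_f(x)f(y|x)$ converges to $\pi_0(x)f_0(y|x)$ in mean $L_1(\nu\otimes\nu)$-distance.*

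PROOF. The ratio $Z_{n+k}/Z_n=h_{n+1}\cdots h_{n+k}$ has mean one and tends to one in probability. Hence $\mathrm E|Z_{n+k}/Z_n-1|\to0$, which is the first claim.

The posterior mean of $\pi_f(x)f(y|x)$ is within $L_1$-distance $b_k(X_n)$ of the predictive density of $(X_{n+k},X_{n+k+1})$. Similarly, $\pi_0(x)f_0(y|x)$ is within $\|f_0^{(k)}(\cdot|X_n)-\pi_0\|_1$ of the true conditional density of this pair. Take expectations, and let $n\to\infty$ and then $k\to\infty$. □

Under uniform bounds, the proof of Theorem 2.2 gives a finite-sample inequality.

THEOREM 2.3. *Suppose that $q(y)/\Gamma\le f(y|x)\le\Gamma q(y)$ for all $f\in\mathcal F\cup\{f_0\}$ and all $x,y$, where $q$ is a positive probability density. There is a constant $C$, depending only on $\Gamma$, such that for every prior and every $n\ge2$,*

$$r_{n-1}\le C\sqrt{\frac{1+D_n}{n}}.\tag{2.14}$$

*In particular, if $n\epsilon_n^2\ge1$ and*

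$$\Pi\big(K(f_0,f)\le\epsilon_n^2\big)\ge e^{-n\epsilon_n^2},\tag{2.15}$$

*then $D_n/n=O(\epsilon_n^2)$ and $r_{n-1}=O(\epsilon_n)$.*

PROOF. Put $\delta_n=\{(1+D_n)/n\}^{1/2}$. After the change of $\nu$, all densities lie in $[1/B,B]$ with $B=\Gamma^2$. Take $M\equiv B$. Then every pair is good, so $p=p'=1$ and $\beta=0$ for both moves. In Step 1, Lemma 2.1 gives $\alpha\le C\delta_n$.

In Step 2, the bound $f_0\ge1/B$ makes the true chain converge geometrically, uniformly in the starting point. Hence $\mathrm EW\ge1-C/n$. For almost every $y$, the Poisson equation for the function $f_0(y|\cdot)-1$ has a solution bounded in terms of $B$. The partial sums of $f_0(y|X_{j-1})-1$ are therefore a martingale with bounded increments plus a bounded remainder. Doob's inequality and integration over $y$ give $\mathrm E\eta_n\le Cn^{-1/2}$. Now (2.10) and Lemma 2.2 yield $\alpha\le C\delta_n$.

For both moves $W\ge B^{-4}$. Since $|\log\rho|\le|\sqrt\rho-1/\sqrt\rho|$, inequality (2.6) gives $\mathrm E\log^2\rho\le C\delta_n$. The comparisons of laws in Step 3 now hold without restriction. With $h_n^Y=Z_n(X^Y)/Z_{n-1}$, (2.12) thus gives

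$$\mathrm E\log^2(h_n^Y/h_n)\le C\delta_n.$$

Given $X_0,\ldots,X_{n-1}$, the variables $h_n$ and $h_n^Y$ are independent and $h_n$ has mean one. Both lie in $[B^{-2},B^2]$. Hence

$$r_{n-1}\le\mathrm E\frac{(h_n-1)^2}{h_n}\le B^2\,\mathrm E(h_n-h_n^Y)^2\le B^6\,\mathrm E\log^2(h_n^Y/h_n),$$

which proves (2.14).

For the last claim, restrict the integral defining $Z_n$ to the set in (2.15) and apply Jensen's inequality. For $i\ge1$ the law of $X_i$ is at most $B$ times the stationary law, so $D_n\le(1+B)n\epsilon_n^2+\log B$. □

The next result shows the limits of these theorems, already for i.i.d. data. The construction combines oscillating densities, as in Barron et al. (1999), with the freezing transition of the random energy model (Derrida, 1981).

THEOREM 2.4. *Let the observations be i.i.d. uniform on $[0,1]$, and let $\epsilon_n=n^{-\gamma}$ with $0<\gamma<1/2$.*

*(i) There is a prior on densities with values in $[0,2]$ that satisfies (2.15) for all $n$, and for which $\|f_n-f_0\|_1$ does not tend to zero in probability.*

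*(ii) There is a prior on densities with values in $[1/2,3/2]$ that satisfies (2.15) for all $n$, and for which*

$$\limsup_n\|f_n-f_0\|_1>0\ \text{ a.s.},\qquad\limsup_n r_n/\epsilon_n>0.$$

*Its posterior is not $L_1$-consistent in probability.*

PROOF. Let $u_0,u_1,\ldots$ be the Rademacher functions, so that the $u_j(X_i)$ are independent random signs. Take $a=1$ for (i) and $a=1/2$ for (ii). For $j\ge1$ put $g_j=1+au_j$, and let $\kappa=\int g_j\log g_j$.

Let $\Lambda_0$ be the law of $1+\theta u_0$, where $\theta$ has distribution function $\exp(2^s-t^{-s})$ on $0<t\le1/2$, with $s=1/\gamma-2$. Integers $2=n_0<n_1<\cdots$ will be chosen below. For $k\ge1$, let $\Lambda_k$ be uniform on a block of $N_k=\lceil e^{\kappa n_k}\rceil$ of the densities $g_j$, the blocks being disjoint. Set

$$\Pi=\sum_{k\ge0}w_k\Lambda_k,\qquad w_k=e^{-n_{k-1}}\ \ (k\ge1),\qquad w_0=1-\sum_{k\ge1}w_k>1/2 .$$

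Since $K(f_0,1+\theta u_0)\le\theta^2$ and $\epsilon_n^{-s}=n\epsilon_n^2$, condition (2.15) holds.

Let $Z_n^{(k)}=\int R_n\,d\Lambda_k$, a martingale with mean one. For $k\ge1$ it tends to zero exponentially fast a.s., by the strong law. Also $Z_n^{(0)}\to0$ a.s., because under the mixture $\Lambda_0$ the average of the $u_0(X_i)$ has a positive limit, making the mixture singular to the true law.

More precisely, $Z_n^{(0)}=o_p(e^{-n\epsilon_n^2/5})$. Indeed, the part of the integral with $\theta\le\epsilon_n$ has mean $O(e^{-n\epsilon_n^2})$. With $S_n=\sum_{i\le n}u_0(X_i)$, we have $\log R_n(1+\theta u_0)\le-n\theta^2/2+2\theta|S_n|$. This is at most $-n\epsilon_n^2/4$ for all $\theta>\epsilon_n$ when $|S_n|\le n\epsilon_n/8$, an event whose probability tends to one.

Put $d_k=\lceil n_k\epsilon_{n_k}\rceil$, $\Delta_k=n_k\epsilon_{n_k}^2$ and $A_n^{(k)}=\sum_{l<k}Z_n^{(l)}$. By the preceding facts we can choose $n_k$ recursively so large that $n_{k-1}\le\Delta_k/k$ and

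$$\Pr\Big(\sup_{n\ge\kappa n_k}A_n^{(k)}>w_k\Big)\le0.1,\qquad\Pr\big(A^{(k)}_{n_k+d_k}>e^{-\Delta_k/5}\big)\le1/k.\tag{2.16}$$

We have $\sum_{l\ge k}w_l\le2w_k$. By (2.16) and the maximal inequality for nonnegative martingales, with probability at least $0.8$ we have $Z_n\le21w_k$ for all $n\ge\kappa n_k$. On this event, suppose that $R_n(g_j)\ge N_k$ for some $g_j$ in block $k$. Then $n\ge\kappa n_k$, because $R_n(g_j)\le2^n$, and

$$\|f_n-f_0\|_1\ge\int f_nu_j=a\,\Pi_n(\{g_j\})\ge a/21.\tag{2.17}$$

If $a=1$, then $N_k=2^{n_k}$. The events $\{R_{n_k}(g_j)=N_k\}$ are independent and have probability $1/N_k$. So (2.17) holds at time $n_k$ with probability at least $1-e^{-1}-0.2$. This proves (i).

Now let $a=1/2$. Each martingale $R_n(g_j)$ tends to zero and grows by a factor of at most $3/2$ in one step. By optional stopping, it reaches $N_k$ with probability at least $2/(3N_k)$. Hence (2.17) holds for some $n\ge\kappa n_k$ with probability at least $1-e^{-2/3}-0.2>1/4$. The event that $\|f_n-f_0\|_1\ge1/42$ infinitely often thus has positive probability. By the Hewitt-Savage law it has probability one.

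For the risk bound, write $n=n_k$, $d=d_k$ and $\Delta=\Delta_k$, and let $k\to\infty$. Hoeffding's lemma gives $\int g_j^{1-t}\le\exp(-t\kappa+t^2/6)$. With $t=\kappa\epsilon_n$, subadditivity of $x^{1-t}$ gives

$$\mathrm E\big(Z^{(k)}_{n+d}\big)^{1-t}\le N_k^t\exp\{(n+d)(-t\kappa+t^2/6)\}\le2e^{-2\kappa^2\Delta/3}.$$

The later blocks contribute at most $2e^{-n}$ to $\mathrm EZ_{n+d}$. Together with (2.16), this shows that $\Pr(Z_{n+d}\le e^{-c\Delta})\to1$ for some $c>0$. As $\mathrm E(\log Z_{n+d})_+\le1$, we obtain $D_{n+d}\ge c\Delta/2$ for large $k$.

At time $n-d$, average the variables $R_{n-d}(g_j)1\{R_{n-d}(g_j)\le e^{\kappa(n-d/2)}\}$ over block $k$. The mean of this average is

$$P_{g_j}\{\log R_{n-d}(g_j)\le\kappa(n-d)+\kappa d/2\},$$

which tends to one because $d^2/n\to\infty$. Its variance is at most $e^{-\kappa d/2}$. So $\Pr(Z_{n-d}^{(k)}<1/2)=O(e^{-\kappa d/2})$. Since always $Z_{n-d}^{(k)}\ge2^{-n}$,

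$$D_{n-d}\le n_{k-1}+\log2+O(ne^{-\kappa d/2})=o(\Delta).$$

Therefore $r_{n-d}+\cdots+r_{n+d-1}\ge c\Delta/3$ for large $k$. One of these $2d$ terms is at least $c\Delta/(6d)$, which is of order $\epsilon_n$. Since $d=o(n)$, this proves $\limsup_i r_i/\epsilon_i>0$.

Finally, $Z^{(0)}_{n-d}/(w_kZ^{(k)}_{n-d})\to0$ in probability. At the times $n-d$ the posterior therefore concentrates on the densities $g_j$, which are at $L_1$-distance $1/2$ from $f_0$. □

## 3 Applications

EXAMPLE 3.1. Consider i.i.d. pairs consisting of a covariate $z$, with law $Q$ on an arbitrary space, and a real response $y$. The law $Q$ cancels from the posterior, and we take $\nu$ to be the product of $Q$ and Lebesgue measure. Model the conditional density as

$$f(y|z)=\int\sigma^{-1}\phi\{(y-\mu)/\sigma\}\,dG_z(\mu,\sigma),$$

where $\phi$ is the standard normal density and all $G_z$ are supported on $\{\sigma\ge\sigma_0\}$ for a fixed $\sigma_0>0$. The prior on $z\mapsto G_z$ is arbitrary. It may be a dependent Dirichlet process, or $G_z$ may be a point mass determined by a neural network or a sum of trees.

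We claim that the Kullback-Leibler property implies $v=0$. Apply Lemma 2.1 to the difference between $P_f(|y|>t)$ and the corresponding sample frequency. This gives

$$\limsup_n\mathrm EP_f(|y|>t)\le P_{f_0}(|y|>t).$$

A normal law with $|\mu|>t$ or $\sigma>t$ gives mass at least $1/5$ to $\{|y|>t\}$. So $G_z(|\mu|\le t,\ \sigma\le t)\ge1/2$ outside a set of $Q$-measure at most $10P_f(|y|>t)$. For $z$ outside that set and $|y|\le t$, we have $f(y|z)\ge(2t)^{-1}\phi(2t/\sigma_0)$. Hence $v\le11P_{f_0}(|y|>t)$ for every $t$, and the claim follows.

By Theorem 2.1, the Bayes estimator of the conditional density is consistent in mean $Q$-integrated $L_1$-distance throughout the Kullback-Leibler support. Without covariates this is known, since weak consistency then implies strong consistency; see Proposition 2 of the preprint arXiv:2612.37389. With covariates, the usual proofs control the dependence on $z$ through sieves (Pati et al., 2013).

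EXAMPLE 3.2. Let $S=\mathbb R$ and

$$f(y|x)=\int\sigma^{-1}k\{(y-\mu)/\sigma\}\,dG_x(\mu,\sigma),\qquad\sigma\ge\sigma_0>0.$$

Suppose that $\log k$ is Lipschitz with constant $c$, as for the Laplace, logistic and Student kernels. Then (2.13) holds with $H=\exp(c|y-y'|/\sigma_0)$. By Corollary 2.1, every prior on $x\mapsto G_x$ satisfies (2.3) at every positive ergodic $f_0$ in its Kullback-Leibler support.

Degenerate $G_x$ gives the nonlinear autoregression $X_n=\psi(X_{n-1})+\sigma(X_{n-1})e_n$ with error density $k$. Here $\psi$ and $\sigma\ge\sigma_0$ may be discontinuous and unbounded, and the prior may charge explosive processes.

For the normal kernel the same conclusion holds if $|\mu|\le b(x)$ under $G_x$, where $b$ is any fixed finite measurable function. In that case one can take

$$H=\exp\big\{|y-y'|\,(|y|+|y'|+2b(x))/(2\sigma_0^2)\big\}.$$

Thus, for prediction in these models, the sup-Hellinger compactness used in Example 3.1 of Ghosal and Tang (2006) is not needed.

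EXAMPLE 3.3. Let $S=[0,1]^d$ and $f(y|x)\propto\Psi(V(x,y))$. Here $\Psi$ is a Lipschitz function lying between two positive constants, and $V$ is any measurable random field. Let $f_0$ correspond to $V_0$. All transition densities are bounded above and below by fixed positive constants, and $K(f_0,f)\le C\|V-V_0\|_2^2$.

If $V_0$ is in the $L_2$-support of $V$, Theorem 2.2 gives (2.3). The model is uniformly ergodic, so Corollary 2.2 shows that the Bayes estimator of the stationary density is $L_1$-consistent in mean. If also $\Pi(\|V-V_0\|_2\le\epsilon_n)\ge e^{-n\epsilon_n^2}$ with $n\epsilon_n^2\ge1$, Theorem 2.3 gives $r_{n-1}=O(\epsilon_n)$. No smoothness of the sample paths of $V$ is required.
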